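\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mb}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Step-Tuned SGD without square-summable step-sizes:\\ the critical decay exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Castera, Bolte, F\'evotte and Pauwels proved that Step-Tuned SGD converges almost surely to the critical set when its step-sizes decay like $k^{-a}$ with $a>1/2$. We determine how far this condition can be relaxed. For a loss of class $C^r$, in any dimension, the values converge and the gradients vanish as soon as $a>r/(3r-2)$. The threshold is $3/7$ for $C^3$ losses and tends to $1/3$ as $r$ grows. No Sard, {\L}ojasiewicz or definability assumption is made, and the result also covers vanilla SGD. The threshold is sharp: below it we build a sum of two $C^r$ functions on which the iterates are bounded and both conclusions fail. For smooth losses with bounded derivatives and possibly unbounded iterates, the critical exponent is exactly $1/3$.
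\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) minimizes a loss $\J:\R^P\to\R$ through the recursion
\[
\theta_{k+1}=\theta_k-\eta_k\nabla\J_{\mb_k}(\theta_k),
\]
where $\mb_k$ is a random mini-batch and $\eta_k>0$ is a step-size. In the Step-Tuned SGD method of Castera et al.\ \cite{CBFP}, $\eta_k$ is the product of a curvature-dependent factor and of the schedule $(k+1)^{-1/2-\delta}$. Their Theorem~1 assumes a $C^2$ finite sum, uniformly bounded iterates and $0<\delta<1/2$. It states that almost surely $\J(\theta_k)$ converges and $\nabla\J(\theta_k)\to0$, and that $\min_{j<k}\E\|\nabla\J(\theta_j)\|^2=O(k^{-1/2+\delta})$.

The restriction $\delta>0$ is the Robbins--Monro condition $\sum\eta_k^2<\infty$ \cite{RM}. It appears because the noise may add $O(\eta_k^2)$ to the loss at each iteration. Much of this amount, however, is quickly removed by the gradient. This paper addresses the following question: how much of it can accumulate, and how slowly may the step-sizes therefore decay?

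Our starting point is a deterministic descent inequality for gradient flows of polynomials under rough perturbations. Its constant does not depend on the coefficients of the polynomial, so it applies to all the Taylor models of $\J$ along a run. For a $C^r$ loss, it replaces the error $\eta_k^2$ by essentially $\eta_k^{3-2/r}$.

The paper makes four contributions:\\
--\ It extends the convergence theorem of \cite{CBFP} to $\delta>-\frac{r-2}{6r-4}$ for $C^r$ losses, and bounds all future increases of the loss (Theorem~\ref{thm:main}).\\
--\ It proves the same without boundedness of the iterates when the derivatives are bounded (Corollary~\ref{cor}).\\
--\ It shows that the threshold is optimal for every $r$ (Theorem~\ref{thm:sharp}).\\
--\ It establishes the uniform descent inequality for polynomials (Proposition~\ref{prop}).

\paragraph{Structure of the paper.} Section~\ref{sec:rel} discusses earlier results. Section~\ref{sec:alg} recalls the algorithm and explains the threshold informally. Section~\ref{sec:th} contains the statements and a proof sketch. Complete proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

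\section{Related work}\label{sec:rel}
There are two standard routes to almost sure convergence. The first uses supermartingales and needs square-summable steps \cite{BT,CBFP,LY}. The second is the ODE method \cite{Ben,MHKC}. For bounded noise and bounded iterates it allows every $\delta>-1/2$, provided that the critical values of $\J$ have empty interior. Sard's theorem guarantees this when $r\ge P$, and it can fail when $r<P$ \cite{Whi}. Theorem~\ref{thm:main} thus extends the known range of step-sizes when $3\le r<P$. Corollary~\ref{cor} extends it even for analytic losses, since Sard's theorem does not control the loss at infinity. To our knowledge, the critical exponent was not known in either setting.

The closest quantitative work is that of Fang, Lin and Zhang \cite{FLZ}. For a Lipschitz Hessian, a finite horizon and a constant step, they compare SGD with a quadratic model until it leaves a small ball. We borrow this localization, and our exponent $3/7$ for $r=3$ agrees with their scaling. For $r\ge4$ the Taylor model has non-linear dynamics, which is the main difficulty here. Time windows are also used in \cite{Tad,QMM} to prove convergence of the iterates themselves, under a {\L}ojasiewicz inequality and faster decay.

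Our use of Lipschitz vector fields is inspired by Lipschitz stratifications \cite{Mos}, which were applied to subgradient sequences of a fixed definable function in \cite{LS,CS}. We obtain the fields from the selection theorem of Fefferman and Shvartsman \cite{FS} and integrate them following Young \cite{You}. The counterexample combines Whitney's phenomenon \cite{Whi} with the torque produced by anisotropic noise, known in physics as the Brownian gyrator \cite{FR}. Circulation in SGD is discussed in \cite{ChS}, and non-smooth deterministic pathologies in \cite{RZ}.

\section{The algorithm and its decay schedule}\label{sec:alg}
\subsection{Mini-batch algorithm}
The setting is that of \cite{CBFP}. The loss is $\J=\frac1N\sum_{n=1}^N\J_n$, where each $\J_n$ is $C^2$, and $\J_\mb=|\mb|^{-1}\sum_{n\in\mb}\J_n$. The mini-batches $\mb_k$ are i.i.d.\ and satisfy $\E[\J_{\mb_k}]=\J$. Fix $\alpha,\nu>0$, $\beta\in[0,1)$ and $0<\tilde m\le\tilde M$. We allow $\delta\in(-1/2,1/2)$ and write
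\[
a=\tfrac12+\delta,\qquad \eta_k=\alpha\gamma_k(k+1)^{-a}.
\]
From $\theta_0\in\R^P$ and $\gamma_0=1$, Step-Tuned SGD takes two steps with each mini-batch:
\[
\theta_{k+\frac12}=\theta_k-\eta_k\nabla\J_{\mb_k}(\theta_k),\qquad
\theta_{k+1}=\theta_{k+\frac12}-\eta_k\nabla\J_{\mb_k}(\theta_{k+\frac12}).
\]
It then computes
\[
\Delta\theta_k=\theta_{k+\frac12}-\theta_k,\quad
\Delta g_k=\nabla\J_{\mb_k}(\theta_{k+\frac12})-\nabla\J_{\mb_k}(\theta_k),\quad
\hat G_k=\frac{1-\beta}{1-\beta^{k+1}}\sum_{j=0}^k\beta^{k-j}\Delta g_j .
\]
The next factor $\gamma_{k+1}$ is the projection on $[\tilde m,\tilde M]$ of $\|\Delta\theta_k\|^2/\ip{\hat G_k}{\Delta\theta_k}$ if the denominator is positive, and of $\nu$ otherwise.

\subsection{Heuristic derivation of the threshold}
This paragraph is not used in the proofs. With steps of size $\eta$, the noise sustains fluctuations of the loss of order $\eta$. At this precision, a $C^r$ loss is a polynomial on each ball of radius $\rho=\eta^{1/r}$. A polynomial has bounded complexity, so one expects the noise to raise the loss by only $O(\eta)$ per ball. Crossing a ball by diffusion takes $\rho^2/\eta^2$ iterations. The gain per iteration should then be $\eta^{3-2/r}$, which is summable exactly when $a>r/(3r-2)$.

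\section{Theoretical results}\label{sec:th}
For an integer $r\ge2$, let
\[
\delta_r=\frac r{3r-2}-\frac12=-\frac{r-2}{6r-4}.
\]
Thus $\delta_2=0$, $\delta_3=-1/14$, $\delta_4=-1/10$, and $\delta_r\to-1/6$.

\subsection{Main result}
\begin{theorem}\label{thm:main}
Assume that $\J$ is $C^r$ and that $\delta_r<\delta<1/2$. Almost surely on the event $\{\sup_k\|\theta_k\|<\infty\}$, the values $\J(\theta_k)$ converge, $\nabla\J(\theta_k)\to0$, and for every $\eps>0$,
\begin{equation}\label{eq:mono}
\sup_{j\ge k}\J(\theta_j)-\J(\theta_k)=O(k^{-\kappa+\eps}),\qquad
\kappa=\min\Big\{a,\ \Big(3-\frac2r\Big)a-1\Big\}>0 .
\end{equation}
If the iterates are almost surely bounded by a deterministic constant, then moreover
\[
\min_{0\le j<k}\E\|\nabla\J(\theta_j)\|^2=O\big(k^{-1/2+|\delta|}\big).
\]
\end{theorem}

The case $r=2$ contains Theorem~1 of \cite{CBFP}. For $r\ge3$, the theorem covers the schedule $1/\sqrt k$ and strictly slower ones. Only the full loss needs the extra derivatives. Estimate~\eqref{eq:mono} also gives new information when $\delta>0$. For $\delta\simeq0$, the value recommended in \cite{CBFP}, the classical error $\sum_{j\ge k}\eta_j^2\asymp k^{-2\delta}$ barely decays, whereas $\kappa\simeq1/2-1/r$. The rate in expectation comes from the classical argument and is included for completeness.

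\subsection{An alternative to the boundedness assumption}
\begin{corollary}\label{cor}
Assume that all $\J_n$ and $\nabla\J_n$ are Lipschitz on $\R^P$, and that $\J$ is bounded below and $C^r$ with bounded derivative of order $r$. If $\delta_r<\delta<1/2$, then almost surely $\J(\theta_k)$ converges, $\nabla\J(\theta_k)\to0$, and \eqref{eq:mono} holds. If the assumptions hold for every $r$, any $\delta\in(-1/6,1/2)$ is allowed.
\end{corollary}

The proofs use only the recursion \eqref{eq:rec} below. Both statements therefore hold for vanilla SGD too, with any predictable step-sizes lying between two positive multiples of $(k+1)^{-a}$.

\subsection{Optimality of the threshold}
\begin{theorem}\label{thm:sharp}
Fix hyper-parameters with $\nu\ge\tilde M$, as for the default values of \cite{CBFP}. Let $N=2$, with uniform mini-batches of size one, and let $p_0<1$. In each case below, one can choose $P$, $\theta_0$, $\J_1$ and $\J_2$ so that, with probability at least $p_0$,
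\[
\J(\theta_k)\text{ has no limit}\qquad\text{and}\qquad\limsup_{k\to\infty}\|\nabla\J(\theta_k)\|>0 .
\]
\begin{enumerate}
\item[(i)] Given $r\ge2$ and $-1/2<\delta<\delta_r$, the functions are $C^r$ with compact support, and the iterates are bounded by a deterministic constant.
\item[(ii)] Given $-1/2<\delta<-1/6$, we have $P=6$ and the functions are $C^\infty$ and bounded together with each of their derivatives.
\end{enumerate}
\end{theorem}

The case $r=2$ shows that no negative $\delta$ is admissible under the sole assumptions of \cite{CBFP}. In (i), the dimension depends on $r$ and $\delta$.

\subsection{Proof sketch of Theorem~\ref{thm:main}}
The following result takes the place of the descent lemma.

\begin{proposition}\label{prop}
Let $P,D\ge1$ be integers and $h\in(1/2,1)$. There is $C=C(P,D,h)$ with the following property. Let $g$ be a polynomial of degree at most $D$ on $\R^P$ and let $x:[0,\tau]\to\R^P$ be Lipschitz. Suppose that $w(t)=x(t)+\int_0^t\nabla g(x(s))\,ds$ satisfies $\|w(t)-w(s)\|\le W|t-s|^h$ for all $s,t$, where $W>0$. Then
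\[
g(x(\tau))-g(x(0))+\frac{\|x(\tau)-x(0)\|^2}{4\tau}\le CW^2\tau^{2h-1}.
\]
\end{proposition}

\begin{itemize}
\item The proposition is proved by contradiction. Rescaled counterexamples have vanishing perturbations. Testing them against Lipschitz vector fields forces their limit to behave like a gradient curve on a semialgebraic cell, and such a curve cannot violate the inequality.
\item When the steps have size $\eta$, the interpolated iterates form a perturbed gradient curve with $W\simeq\eta^{1-h}$. On a ball of radius $\eta^{1/r}$, the Taylor remainder of $\J$ is no larger than this perturbation.
\item With $h$ close to $1/2$, each ball costs at most $\eta^{1-\eps}$, and a fast exit lowers the loss. Summing over balls and over dyadic blocks of iterations gives \eqref{eq:mono}, from which convergence follows.
\end{itemize}

\section{Conclusion}
The dimension-independent critical decay exponent for convergence of Step-Tuned SGD to the critical set is $r/(3r-2)$. The Robbins--Monro exponent $1/2$ is the case $r=2$. We do not settle the endpoint $\delta=\delta_r$, nor the smallest dimension in which convergence can fail. The constant in Proposition~\ref{prop} depends on $P$ and is not explicit, so the guarantees are asymptotic.

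\begin{thebibliography}{99}\small
\bibitem{Ass} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111, 1983.
\bibitem{Ben} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'em. Probab. XXXIII}, 1999.
\bibitem{BT} D. Bertsekas, J. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10, 2000.
\bibitem{CBFP} C. Castera, J. Bolte, C. F\'evotte, E. Pauwels. Second-order step-size tuning of SGD for non-convex optimization. arXiv:2103.03570, 2021.
\bibitem{ChS} P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. \emph{ICLR}, 2018.
\bibitem{CS} E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
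\bibitem{FLZ} C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. \emph{COLT}, 2019.
\bibitem{FS} C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28, 2018.
\bibitem{FR} R. Filliger, P. Reimann. Brownian gyrator: a minimal heat engine on the nanoscale. \emph{Phys. Rev. Lett.} 99, 2007.
\bibitem{LS} L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem{LY} J. Liu, Y. Yuan. On almost sure convergence rates of stochastic gradient methods. \emph{COLT}, 2022.
\bibitem{MS} D. Marker, C. Steinhorn. Definable types in o-minimal theories. \emph{J. Symb. Logic} 59, 1994.
\bibitem{MHKC} P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. \emph{NeurIPS}, 2020.
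\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{QMM} J. Qiu, B. Ma, A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954, 2024.
\bibitem{RZ} R. R\'ios-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{RM} H. Robbins, S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{Ste} E. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\bibitem{Tad} V. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125, 2015.
\bibitem{Whi} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1, 1935.
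\bibitem{You} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
\end{thebibliography}

\appendix
\section{Proof of the theoretical results}\label{app:A}
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Preliminary lemmas}
We use quantifier elimination, semialgebraic choice, and two further standard facts \cite{vdD}.
\begin{itemize}
\item \emph{Cells.} A semialgebraic subset of $\R^{P+1}$ is a finite union of $C^1$ cells. A cell of dimension $j$ is an embedded submanifold, parametrized by a semialgebraic $C^1$ diffeomorphism defined on an open subset of $\R^j$. It is either the graph of a $C^1$ function on a cell $M\subset\R^P$, or a band, which is open in $M\times\R$.
\item \emph{Uniform finiteness.} In a semialgebraic family of subsets of $\R$, the number of connected components is bounded. In a semialgebraic family of functions of one variable, each domain splits into boundedly many points and intervals on which the function is $C^1$, monotone and of constant sign. Each graph lies in the zero set of a non-zero polynomial of bounded degree.
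\end{itemize}

\begin{lemma}[{\cite[Theorem 1.1]{FS}}]\label{lem:FS}
Let $F$ assign a non-empty compact convex subset of $\R^P$ to each point of a metric space. Suppose that its restriction to every set of at most $2^P$ points has an $L$-Lipschitz selection. Then $F$ has a $C_PL$-Lipschitz selection, where $C_P\ge1$ depends only on $P$.
\end{lemma}

The next two lemmas are known, and we include short proofs. The first is typical of the theory of Lipschitz stratifications. The second is a special case of the Marker--Steinhorn theorem \cite{MS}.

\begin{lemma}\label{lem:log}
For a semialgebraic family of functions of one variable, there is $C$ such that $\{|f'|>L|f|\}$ has measure at most $C/L$ for every member $f$ and every $L>0$.
\end{lemma}
\begin{proof}
This set consists of boundedly many points and intervals on which $f$ is $C^1$, monotone and non-zero. Take an interval of finite length $l$ inside one of them. On it, $\sum_{j=0}^d Q_jf^j=0$, where $d$ is bounded and the polynomials $Q_j$ have degree at most $d$ and are not all zero. The real parts of the roots of the non-zero $Q_j$ cut the interval into at most $d^2+d+1$ pieces. Let $I$ be the middle third of the longest piece. On $I$, each non-zero $|Q_j|$ varies by a factor at most $2^d$.

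At every point, the largest of the terms $|Q_jf^j|$ is at most $d$ times the second largest. Hence, on $I$, $\log|f|$ stays within a bounded distance of a set of at most $(d+1)^2$ constants. Its range thus has bounded measure. This range has length at least $L|I|$, so $l\le C/L$.
\end{proof}

Fix a non-principal ultrafilter on the integers. ``For most $n$'' means for all $n$ in some member of it, and limits in $n$ are taken along it.

\begin{lemma}\label{lem:ultra}
If the sets $S_n$ belong to one semialgebraic family, then $\{q:\ q\in S_n\text{ for most }n\}$ is semialgebraic.
\end{lemma}
\begin{proof}
The sets $S_n$ are given by a fixed Boolean combination of sign conditions on polynomials of bounded degree. It suffices to show that $q\mapsto\lim_n\operatorname{sign}Q_n(q)$ is semialgebraic whenever the $Q_n$ lie in a finite-dimensional Euclidean space of polynomials. We use induction on its dimension. If $Q_n=0$ for most $n$, this is clear. Otherwise let $Q=\lim_nQ_n/\|Q_n\|$. Where $Q(q)\ne0$, the limit sign is that of $Q(q)$. Where $Q(q)=0$, we may replace $Q_n$ by its projection on $Q^\perp$ and apply the induction hypothesis.
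\end{proof}

Let $(g_n)$ be polynomials of degree at most $D$ on $\R^P$. Call a vector $\zeta\in\R^{P+1}$ \emph{admissible} at $\omega\in\R^{P+1}$ if, for every $\eps>0$, there is $\Lambda>0$ with the following property. For most $n$, there is a $\Lambda$-Lipschitz map $v_n$ from $\{x:\|(x,g_n(x))-\omega\|\le1/\Lambda\}$ to $\R^P$ such that, on this set,
\[
\big\|\big(v_n(x),\ip{v_n(x)}{\nabla g_n(x)}\big)-\zeta\big\|\le\eps .
\]

\begin{lemma}\label{lem:adm}
Let $\sigma:O\to\R^{P+1}$ be semialgebraic and $C^1$, with $O\subset\R^j$ open. For $q$ outside a countable union of semialgebraic sets of dimension less than $j$, all the vectors $\partial_i\sigma(q)$ are admissible at $\sigma(q)$.
\end{lemma}
\begin{proof}
Fix $i$ and a rational $\eps>0$. For $L\ge1$, say that $q$ is $(n,L)$-\emph{bad} if there are points $x_1,\dots,x_{2^P}$ with $\|(x_l,g_n(x_l))-\sigma(q)\|\le1/L$ for which no vectors $v_1,\dots,v_{2^P}$ satisfy
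\begin{equation}\label{eq:sel}
\big\|\big(v_l,\ip{v_l}{\nabla g_n(x_l)}\big)-\partial_i\sigma(q)\big\|\le\eps,
\qquad \|v_l-v_{l'}\|\le L\|x_l-x_{l'}\|\qquad\text{for all }l,l'.
\end{equation}
This condition is semialgebraic in $q$, $L$ and the coefficients of $g_n$. By Lemma~\ref{lem:ultra}, applied in the variables $(q,L)$, the set
\[
\mathcal B=\{q:\ \text{for every }L\ge1,\ q\text{ is $(n,L)$-bad for most }n\}
\]
is semialgebraic. If $q\notin\mathcal B$, there is $L$ such that $q$ is not $(n,L)$-bad for most $n$. The first condition in \eqref{eq:sel} then defines non-empty compact convex sets, and Lemma~\ref{lem:FS} provides the maps $v_n$ with $\Lambda=C_PL$. It remains to show that $\mathcal B$ has empty interior.

Otherwise $\mathcal B$ contains a segment $q(s)$, $0\le s\le s_0$, run at unit speed in the $i$-th coordinate direction. The set of $s$ for which $q(s)$ is $(n,L)$-bad has at most $N_0$ components, with $N_0$ independent of $n$ and $L$. Given $L$, choose $n$ such that $N_0+1$ equally spaced points of the segment are all bad. Two of them lie in the same component, so $q(s)$ is bad on an interval $I$ of length $s_0/N_0$.

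Choose witnesses $x_l(s)$ semialgebraically in $s$, $L$ and the coefficients of $g_n$. Put $v_l=x_l'(s)$, which is defined for all but finitely many $s\in I$. Each coordinate of
\[
\big(x_l(s),g_n(x_l(s))\big)-\sigma(q(s))
\]
is bounded by $1/L$ and has boundedly many monotone pieces. Its derivative therefore has $L^1$ norm at most $C/L$. So the first condition in \eqref{eq:sel} holds outside a set of measure $C/(\eps L)$. By Lemma~\ref{lem:log}, applied to the coordinates of $x_l-x_{l'}$, the second holds outside a set of measure $C/L$. These constants do not depend on $n$ or $L$. For large $L$, \eqref{eq:sel} thus holds at some $s\in I$, contradicting the choice of the witnesses.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\emph{Step 1: reduction.} For $H>0$, consider the property
\begin{equation}\tag{$E_H$}
g(x(t))-g(x(s))+H(t-s)^{h-1}\|x(t)-x(s)\|\le H^2(t-s)^{2h-1}\quad\text{for all }s<t .
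\end{equation}
We claim that there is $C_0(P,D,h)$ such that $(E_H)$ holds whenever $H\ge C_0W$. To deduce the proposition, let $R=\|x(\tau)-x(0)\|$ and take $H=\max\{C_0W,R/(2\tau^h)\}$. If $H=R/(2\tau^h)$, then $(E_H)$ gives $g(x(\tau))-g(x(0))\le-R^2/(4\tau)$. Otherwise $H=C_0W$ and $H\tau^{h-1}R\ge R^2/(2\tau)$, and the conclusion follows as well.

Suppose that the claim is false. For each $n$ there is then an example in which $(E_H)$ fails for some $H\ge nW$. For a fixed Lipschitz path, $(E_H)$ holds for all large $H$, because $2h-1<h<1$. After doubling $H$ finitely many times, we may assume that $(E_{2H})$ holds while $(E_H)$ fails on some interval $[s,s+l]$. Put $R=Hl^h$ and
\[
x_n(t)=\frac{x(s+lt)-x(s)}R,\qquad g_n(\xi)=\frac l{R^2}\big(g(x(s)+R\xi)-g(x(s))\big),\qquad e_n=g_n\circ x_n .
\]
The corresponding perturbation $w_n$ has H\"older constant at most $1/n$ on $[0,1]$. Moreover $x_n(0)=0$, $e_n(0)=0$, and
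\begin{gather}
e_n(1)+\|x_n(1)\|>1,\label{eq:fail}\\
e_n(t)-e_n(s)+(t-s)^{h-1}\|x_n(t)-x_n(s)\|\le4(t-s)^{2h-1}\qquad(0\le s<t\le1).\label{eq:A}
\end{gather}

\emph{Step 2: estimates uniform in $n$.} Adding \eqref{eq:A} on the two halves of $[0,1]$ gives $e_n(1)+2^{1-h}\|x_n(1)\|\le8$. Together with \eqref{eq:fail}, this bounds $\|x_n(1)\|$ and $|e_n(1)|$. By \eqref{eq:A}, $e_n(1)-4\le e_n(t)\le4$. Hence $|e_n|\le C$.

Split an interval $[s,t]$ of length $l$ into equal parts of length $l'$, and let $\Delta_ix_n$ be the increments. Summing \eqref{eq:A} gives
\begin{equation}\label{eq:B}
\sum_i\|\Delta_ix_n\|\le4l\,(l')^{h-1}+(l')^{1-h}\big(e_n(s)-e_n(t)\big).
\end{equation}
Since $l^{1/(2-2h)}\le l$, we may choose $l'$ within a factor $2$ of $l^{1/(2-2h)}$. This yields
\begin{equation}\label{eq:C}
\|x_n(t)-x_n(s)\|\le C(t-s)^{1/2}.
\end{equation}

Let $v$ be a $\Lambda$-Lipschitz vector field on $x_n([s,t])$. Consider the left Riemann sums of $\int_s^t\ip{v(x_n)}{dx_n}$ with mesh $l_j=2^{-j}l$. By \eqref{eq:B} and \eqref{eq:C}, two consecutive sums differ by at most
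\[
C\Lambda\, l_j^{1/2}\Big(l\,l_j^{h-1}+l_j^{1-h}\big(e_n(s)-e_n(t)\big)_+\Big).
\]
For $\int_s^t\ip{v(x_n)}{dw_n}$, the corresponding bound is $C\Lambda2^jl_j^{1/2+h}/n$. Both series in $j$ are geometric and converge, since $1/2<h<1$. The Riemann sums tend to the integrals because $x_n$ and $w_n$ are Lipschitz. As $dx_n+\nabla g_n(x_n)\,dt=dw_n$, we obtain
\begin{multline}\label{eq:Y}
\Big|\ip{v(x_n(s))}{x_n(t)-x_n(s)}+\int_s^t\ip{v(x_n)}{\nabla g_n(x_n)}\Big|\\
\le C\Lambda\Big(l^{h+1/2}+l^{3/2-h}\big(e_n(s)-e_n(t)\big)_+\Big)+\frac Cn\big(\Lambda+\|v(x_n(s))\|\big).
\end{multline}

\emph{Step 3: the limit path.} Let $y(t)=(x(t),e(t))$ be the pointwise limit of $(x_n(t),e_n(t))$. Choose a unit vector $d$ with $\ip d{x(1)}=\|x(1)\|$, and set
\[
\varphi(t)=e(t)+\ip d{x(t)}-t/2 .
\]
Then $\varphi(0)=0$, $\varphi(1)\ge1/2$, and \eqref{eq:A} gives $\varphi(t)-\varphi(s)\le4(t-s)^{2h-1}$ for $s<t$. For $z\in(0,1/2)$, let $t_z=\inf\{t:\varphi(t)\ge z\}$. The last inequality, used on each side of $t_z$, shows that $\varphi(t_z)=z$. So $\varphi$ is strictly increasing on the uncountable set $\mathcal T=\{t_z:0<z<1/2\}$.

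Among the semialgebraic sets that contain $y(t)$ for uncountably many $t\in\mathcal T$, choose one, $S$, of minimal dimension. We may take $S$ to be a $C^1$ cell over a cell $M\subset\R^P$. Apply Lemma~\ref{lem:adm} to a parametrization of $S$. By minimality, the images of the exceptional sets contain $y(t)$ for only countably many $t\in\mathcal T$. Hence there is an uncountable $\mathcal T'\subset\mathcal T$ such that, for $t\in\mathcal T'$, $y(t)\in S$ and the tangent space $T_{y(t)}S$ is spanned by vectors admissible at $y(t)$.

An uncountable subset of a Euclidean space has a non-isolated point. We can thus find $t^*\in\mathcal T'$ and $t^m\in\mathcal T'\setminus\{t^*\}$ with $t^m\to t^*$ and $y(t^m)\to\omega:=y(t^*)$. Let $\Delta$ denote increments, forward in time, over the interval with endpoints $t^*$ and $t^m$. Put $N_m=\|\Delta x\|+\Delta t$. Along a subsequence, $(\Delta x,\Delta t)/N_m\to(u,\lambda)$, with $\lambda\ge0$ and $\|u\|+\lambda=1$. The vector $u$ is tangent to $M$. Since $\Delta\varphi>0$,
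\begin{equation}\label{eq:up}
\Delta e+\|\Delta x\|>\Delta t/2 .
\end{equation}

\emph{Step 4: contradiction.} Let $\zeta$ be admissible at $\omega$, and take $\eps$, $\Lambda$, $v_n$ as in the definition. On any interval $[s,t]$, \eqref{eq:A} confines $e_n$ between $e_n(t)-4(t-s)^{2h-1}$ and $e_n(s)+4(t-s)^{2h-1}$. With \eqref{eq:C}, this shows that for each large $m$ and most $n$, the path $(x_n,e_n)$ stays within $1/\Lambda$ of $\omega$ between $t^*$ and $t^m$. Apply \eqref{eq:Y} to $v_n$ and take the limit in $n$. Since $(-\Delta e)_+\le\|\Delta x\|$ by \eqref{eq:up},
\[
|\ip\zeta{(\Delta x,\Delta t)}|\le\eps N_m+C\Lambda\big((\Delta t)^{h+1/2}+(\Delta t)^{3/2-h}\|\Delta x\|\big).
\]
Divide by $N_m$, then let $m\to\infty$ and $\eps\to0$. We find that $(u,\lambda)$ is orthogonal to $T_\omega S$.

If $S$ is a band, then $(u,\lambda)\in T_\omega S$, so $(u,\lambda)=0$, which is false. If $S$ is the graph of $\psi$, let $b=d\psi(u)=\lim\Delta e/N_m$. Then $(u,b)\in T_\omega S$, so $\|u\|^2+b\lambda=0$. This forces $\lambda>0$. By \eqref{eq:up}, $b+\|u\|\ge\lambda/2$, and therefore
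\[
\lambda^2/2\le\lambda\|u\|-\|u\|^2\le\lambda^2/4 .
\]
This contradiction proves the claim.\qed

\subsection{Proof of the main theorem}
It suffices to work on the event $\{\sup_k\|\theta_k\|\le R\}$ for a fixed integer $R$. The half-iterates are then bounded too. On a sufficiently large ball, the gradients $\nabla\J_\mb$ are bounded and Lipschitz, and the $r$-th derivative of $\J$ is bounded.

\emph{Step 1: interpolation.} With $\xi_k=\nabla\J_{\mb_k}(\theta_k)-\nabla\J(\theta_k)$, the two half-steps give
\begin{equation}\label{eq:rec}
\theta_{k+1}=\theta_k-2\eta_k\big(\nabla\J(\theta_k)+\xi_k\big)+O(\eta_k^2).
\end{equation}
Both $\theta_k$ and $\eta_k\asymp(k+1)^{-a}$ are determined by $\mb_0,\dots,\mb_{k-1}$. Thus the variables $\eta_k\xi_k\mathbf 1_{\|\theta_k\|\le R}$ are martingale differences of size $O((k+1)^{-a})$. Let $t_k=\sum_{j<k}2\eta_j$, and let $x$ be the piecewise affine path with $x(t_k)=\theta_k$. Put $w(t)=x(t)+\int_0^t\nabla\J(x(s))\,ds$. Both paths are Lipschitz, and $w'=-\xi_k+O(\eta_k)$ on $(t_k,t_{k+1})$.

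\emph{Step 2: the noise.} Let $K$ be a power of two and $T=K^{-a}$. Apply the Azuma--Hoeffding inequality to each coordinate, then a union bound and the Borel--Cantelli lemma. Almost surely on our event, for all large $K$,
\[
\Big\|\sum_{l=i}^{j-1}\eta_l\xi_l\Big\|\le CT\sqrt{(j-i)\log K}\le C\sqrt{T(t_j-t_i)\log K}\qquad(K\le i<j\le2K).
\]
On a subinterval of $[t_K,t_{2K}]$ of length $l$, the increment $\Delta w$ is thus bounded by $C(\sqrt{Tl\log K}+T+Tl)$. It is also bounded by $Cl$. For $l\le1/T$ and $h\in(1/2,1)$, it follows that
\begin{equation}\label{eq:noise}
\|\Delta w\|\le C\sqrt{\log K}\,\min\{l,\sqrt{Tl}\}\le C\sqrt{\log K}\;T^{1-h}l^h .
\end{equation}

\emph{Step 3: the values.} Fix a small $\eps>0$ and $h>1/2$ with $4h-2<\eps$. Set
\[
\rho=T^{1/r},\qquad\tau=\rho^2/T\le1/T,\qquad E=T^{1-\eps}.
\]
Call $[s,s+l]\subset[t_K,t_{2K}]$ a \emph{window} if $0<l\le\tau$ and $x$ stays within $\rho$ of $x(s)$ on it. Let $g$ be the Taylor polynomial of $\J$ of order $r-1$ at $x(s)$. Along the window, $|\J-g|\le CT$ and $\|\nabla\J-\nabla g\|\le CT/\rho$. For $l'\le\tau$ we have $Tl'/\rho\le\min\{l',\sqrt{Tl'}\}$. So \eqref{eq:noise} remains true inside the window when $\J$ is replaced by $g$ in the definition of $w$. For large $K$, Proposition~\ref{prop} gives
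\begin{equation}\label{eq:win}
\J(x(s+l))-\J(x(s))+\frac{\|x(s+l)-x(s)\|^2}{4l}\le CT^{3-4h}\log K+CT\le E .
\end{equation}

Call the window \emph{complete} if $l=\tau$ or $\|x(s+l)-x(s)\|=\rho$. On a complete window, the loss increases by at most $lE^2/\rho^2$. In the first case this follows from $E\le\tau E^2/\rho^2$. In the second it follows from $E-\rho^2/(4l)\le lE^2/\rho^2$.

Since $x$ is Lipschitz, every subinterval of $[t_K,t_{2K}]$ splits into finitely many complete windows and at most one other window. As $t_{2K}-t_K\le CKT$,
\[
\J(\theta_j)-\J(\theta_i)\le T^{1-\eps}+CKT^{3-2/r-2\eps}\le CK^{-\kappa+2\eps}\qquad(K\le i\le j\le2K).
\]
Summing over dyadic blocks, and taking a sequence of values of $\eps$ tending to zero, proves \eqref{eq:mono}. In particular $\limsup\J(\theta_k)$ is finite and at most $\liminf\J(\theta_k)$. The values are bounded below, so they converge.

\emph{Step 4: the gradients.} The function $\J(x(t))$ also converges. Fix $s\in(0,1]$. For large $k$, $[t_k,t_k+s]$ meets at most two dyadic blocks, so \eqref{eq:noise} gives
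\[
x(t_k+s)-\theta_k=-s\nabla\J(\theta_k)+O(s^2)+o(1).
\]
By the descent lemma, $\J(x(t_k+s))-\J(\theta_k)\le-s\|\nabla\J(\theta_k)\|^2+Cs^2+o(1)$. The left side tends to zero, so $\limsup\|\nabla\J(\theta_k)\|^2\le Cs$. Letting $s\to0$ gives $\nabla\J(\theta_k)\to0$. Note that Steps 1, 2 and 4 do not use $\delta>\delta_r$.

\emph{Step 5: the rate.} Under a deterministic bound, \eqref{eq:rec} and the descent lemma give, as in \cite{CBFP},
\[
cj^{-a}\,\E\|\nabla\J(\theta_j)\|^2\le\E\J(\theta_j)-\E\J(\theta_{j+1})+Cj^{-2a}.
\]
Summing over $k/2\le j<k$ bounds the minimum by $C(k^{a-1}+k^{-a})$.\qed

\subsection{Proof of the corollary}
Boundedness of the iterates served only to bound the gradients, their Lipschitz constants, the Taylor remainder, and the values from below. All these bounds now hold on $\R^P$. The constant in Proposition~\ref{prop} is the same for all Taylor polynomials. Steps 1 to 4 therefore apply with $R=\infty$.\qed

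\section{Details on the counterexample}\label{app:B}
We prove Theorem~\ref{thm:sharp}. The noise shakes a variable $X\in\R^3$, whose motion pushes a variable $y$ along an infinite curve. In turn, $y$ slowly tilts a double well back and forth, so that a variable $x\in\R$ falls from one well to the other infinitely often.

\subsection{Construction of the loss}
\paragraph{Exponents.} Here $0<a<1/2$. We choose $b\in[0,1/2)$ and $\mu>0$ such that
\begin{equation}\label{eq:exp}
rb<\mu<q<1,\qquad\text{where } q=\frac{a(1-2b)}{1-2a}.
\end{equation}
In case (i), $q=rb$ at $b_*=a/(2a+r(1-2a))<1/2$, and $rb_*<1$ is equivalent to $a<r/(3r-2)$. We take $b>0$ slightly smaller than $b_*$. In case (ii) we take $b=0$ and read $rb$ as $0$; then $q<1$ because $a<1/3$. Put
\[
\ell(z)=z^{-b},\qquad\lambda(z)=z^{2b-\mu},\qquad p(z)=\sin\log z .
\]
Note that $\lambda(z)\to0$.

\paragraph{The curve.} In case (ii), let $\Gamma(z)=z\in\R$. In case (i), Assouad's embedding theorem \cite{Ass} provides a $2\pi$-periodic map $\phi$ into a Euclidean space such that $\|\phi(s)-\phi(s')\|\asymp\operatorname{dist}(s-s',2\pi\mathbb Z)^b$. Let $\chi$ be a smooth probability density supported in $[0,1]$ and let $\Lambda$ be large. For $z\ge3$, set
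\[
\Gamma(z)=\Big(\int\phi(\log t)\chi(t-z)\,dt,\ \ z^{-b}e^{iz/\Lambda},\ \ \frac1{\log z}\Big),
\]
where the second block lies in $\mathbb C=\R^2$. This curve is bounded. Its first block equals $\phi(\log z)+O(\ell(z))$, and each derivative of that block is $O(\ell(z))$. In both cases,
\begin{equation}\label{eq:curve}
\|\Gamma'\|\ge c\ell,\qquad\|\Gamma^{(j)}\|\le C_j\ell\quad(j\ge1),\qquad
\|\Gamma(z')-\Gamma(z)\|\ge c\,\ell(z)\min\{|z'-z|,1\}.
\end{equation}
To check the last bound in case (i), use the third block if $|\log(z'/z)|\ge1$. Otherwise, use the second block if $|z'-z|\le\Lambda$. If $|z'-z|>\Lambda$, the first block gives a distance at least $(c\Lambda^b-C)\ell(z)$, which determines the choice of $\Lambda$.

After rescaling by $\ell(z)$, the bounds \eqref{eq:curve} make the tubular neighborhood theorem uniform in $z$. So for small $c_0$, the open normal discs of radius $c_0\ell(z)$ at $\Gamma(z)$, $z>4$, form an open tube $\mathcal U$. Each $y\in\mathcal U$ has a unique nearest point $\Gamma(Z(y))$ on the curve, and $Z$ is smooth. With $n(y)=y-\Gamma(Z(y))$,
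\[
\|D^jZ\|\le C_j\ell(Z)^{-j},\qquad M:=\ell(Z)^2\|\nabla Z\|^2\asymp1,\qquad
\nabla\tfrac12\|n\|^2=n,\qquad\ip{\nabla Z}n=0 .
\]
Let $\mathcal V=\{y\in\mathcal U:Z\ge5,\ \|n\|\le c_0\ell(Z)/2\}$. In case (ii), simply $Z=y$ and $n=0$.

\paragraph{The tilt.} We extend $F=p\circ Z$ from $\mathcal V$ to the whole space. In case (ii), a cut-off gives an extension whose derivatives are all bounded.

In case (i), fix $\varsigma\in(0,1]$ with $r+\varsigma\le1/b$, and let $T_y$ be the Taylor polynomial of $F$ of order $r$ at $y$. By Whitney's theorem \cite[Ch.~VI, Theorem 4]{Ste}, a $C^r$ extension exists if the derivatives of order at most $r$ are bounded on $\mathcal V$ and
\begin{equation}\label{eq:whit}
\|D^jF(y')-D^jT_y(y')\|\le C\|y-y'\|^{r+\varsigma-j}\qquad(y,y'\in\mathcal V,\ 0\le j\le r).
\end{equation}
These conditions pass to the closure of $\mathcal V$ by continuity. Write $\ell,\ell'$ for the scales at $y,y'$. For $j\ge1$, we have $\|D^jF(y)\|\le C_jZ^{-1}\ell^{-j}=C_j\ell^{1/b-j}$.

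If $\|y-y'\|\le c_1\max\{\ell,\ell'\}$ with $c_1$ small, the segment $[y,y']$ lies in $\mathcal U$, where the scale is comparable to $\ell$. Taylor's formula at order $r+1$ then gives \eqref{eq:whit}. Otherwise $\ell,\ell'\le C\|y-y'\|$. The derivatives of order $1\le j\le r$ at both points are then $O(\|y-y'\|^{1/b-j})$, and the lower bound on $\phi$ gives
\[
|F(y)-F(y')|^b\le C(\|y-y'\|+\ell+\ell')\le C\|y-y'\|.
\]
Since $\mathcal V$ is bounded, \eqref{eq:whit} follows again.

\paragraph{The motor.} Let
\[
A_0=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\quad
\Omega=\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix},\quad
B_0=\frac1{28}\begin{pmatrix}-1&2&7\\2&-14&-2\\7&-2&15\end{pmatrix}.
\]
Direct multiplication gives $A_0B_0+B_0A_0=\Omega A_0-A_0\Omega$. Put $A(z)=e^{z\Omega}A_0e^{-z\Omega}$, $B(z)=e^{z\Omega}B_0e^{-z\Omega}$ and $\mathbf e=(1,0,0)^\top$. Then
\begin{equation}\label{eq:lyap}
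A\succeq(2-\sqrt2)I,\qquad AB+BA=A',\qquad\mathbf e^\top B\mathbf e=-\tfrac1{28}.
\end{equation}
On $\mathcal W=\{(X,y):y\in\mathcal V,\ Z\ge6,\ \|X\|\le\ell(Z)\}$, define
\[
\Phi(X,y)=\tfrac12\lambda(Z)\big(X^\top A(Z)X+\|n\|^2\big).
\]
Extend $\Phi$ by multiplying this formula by fixed smooth cut-offs in $Z$, $X/\ell(Z)$ and $n/\ell(Z)$, so that it vanishes unless $Z\ge5$, $\|X\|\le2\ell$ and $\|n\|\le3c_0\ell/4$. Its derivatives of order $j$ are $O(\lambda\ell^{2-j})=O(Z^{jb-\mu})$. In case (ii) they are all bounded. In case (i), a partition of unity in $Z$ writes $\Phi$ as a sum of smooth functions whose supports have bounded overlap and whose $C^r$ norms tend to zero. Hence $\Phi$ is $C^r$.

With $\sigma=80\tilde M+1$, set
\[
f_\pm(X,y,x)=\Phi(X,y)+\frac{x^4}4-\frac{x^2}2+xF(y)\pm\sigma\ip{\mathbf e}X .
\]

\paragraph{Delayed start.} We want the motion to begin at a large iteration $k_0$. Add a coordinate $s$, initially $0$, and take the two losses $-(1-\zeta(s))s+\zeta(s)f_\pm$. As long as $\zeta$ vanishes near the iterates, only $s$ moves, $\Delta g_k=0$ and $\gamma_{k+1}=\tilde M$. Its successive values $s_0<s_{1/2}<\dots<s_{k_0}$ are deterministic. Choose $\zeta$ smooth, equal to $0$ near $(-\infty,s_{k_0-1/2}]$ and to $1$ near $[s_{k_0},\infty)$. From iteration $k_0$ on, $s$ is frozen and the algorithm runs on $f_\pm$.

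Finally, multiply both losses by a smooth cut-off equal to $1$ near
\[
\{\|X\|\le1,\ y\in\overline{\mathcal V},\ |x|\le2,\ 0\le s\le s_{k_0}\}.
\]
This defines $\J_1$ and $\J_2$. In case (i), take the cut-off compactly supported. The steps are then bounded and vanish outside the support, so the iterates obey a deterministic bound. In case (ii), take it independent of $y$ and compactly supported in $(X,x,s)$. Then $P=6$ and all derivatives are bounded.

\subsection{Analysis of the iterates}
Define the deterministic scales
\[
\eta_k=\alpha\tilde M(k+1)^{-a},\quad z_k=k^{\frac{1-2a}{1-2b}},\quad\ell_k=\ell(z_k),\quad\lambda_k=\lambda(z_k),\quad d_k=\sqrt{\eta_k/\lambda_k}.
\]
Then $\eta_k\asymp z_k^{-q}$ and $(d_k/\ell_k)^2\asymp z_k^{\mu-q}$. By \eqref{eq:exp}, we can fix $\eps>0$ such that
\begin{equation}\label{eq:small}
k^{3\eps}d_k/\ell_k\to0,\qquad 1/z_k=o(\eta_k),\qquad k\eta_k\lambda_k\ge ck^{1-2a}.
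\end{equation}
Start from $X=0$, $y=\Gamma(z_{k_0})$, $x=0$, and write $Z_k=Z(y_k)$, $n_k=n(y_k)$. Call $k\ge k_0$ \emph{good} if $y_k\in\mathcal V$ and
\[
\gamma_k=\tilde M,\qquad C_*^{-1}\le Z_k/z_k\le C_*,\qquad\|X_k\|,\|n_k\|\le k^\eps d_k,\qquad|x_k|\le2 .
\]
The constant $C_*$ is fixed in Step 3, and $k_0$ is chosen last. The index $k_0$ is good. We show that all later indices are good with probability tending to one as $k_0\to\infty$.

\emph{Step 1: one iteration.} Let $k$ be good, and let $\xi_k=\pm1$ be the sign selected by $\mb_k$. We drop the index $k$. Inside $\mathcal W$, a half-step reads
\[
X^+=X-\eta\lambda AX-\eta\sigma\xi\mathbf e,\qquad y^+=y-\eta(u\nabla Z+\lambda n),\qquad x^+=x-\eta\big(x^3-x+p(Z)\big),
\]
where $u=\frac12\lambda X^\top A'X+O(1/Z)=O(k^{2\eps}\eta)$. Since $\eta\asymp\lambda d^2$, \eqref{eq:small} gives $\|u\nabla Z\|=o(\lambda d)$. Consequently,
\begin{equation}\label{eq:inc}
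\begin{gathered}
\|X^+-X\|=O(\eta)=o(d),\qquad\|y^+-y\|=O(\eta\lambda k^\eps d)=o(\eta),\\
(k^\eps d)^2\,\|y^+-y\|/\ell=o(\eta^2).
\end{gathered}
\end{equation}
The same bounds hold for the second half-step, and both half-steps stay in the interior of $\mathcal W$. Since $\|n\|$ is the distance to the curve, we get
\begin{align}
X_{k+1}&=X-2\eta\lambda AX-2\eta\sigma\xi\mathbf e+O(\eta^2\lambda),\label{eq:X}\\
\|X_{k+1}\|^2&\le(1-c\eta\lambda)\|X\|^2-4\eta\sigma\xi\ip{\mathbf e}X+C\eta^2,\label{eq:X2}\\
\|n_{k+1}\|&\le(1-c\eta\lambda)\|n\|+o(\eta\lambda d).\label{eq:n}
\end{align}

\emph{Step 2: forward drift.} The function $\Theta=Z^{1-2b}/(1-2b)$ has gradient $\ell^2\nabla Z$ and bounded Hessian. As $\nabla Z\perp n$, each half-step changes it by $-\eta Mu+o(\eta^2)$. The matrices $MA'$ and $MB$ have derivatives $O(1/\ell)$ in $y$, and $\lambda(Z)$ has derivative $O(\lambda/\ell)$. By \eqref{eq:inc}, the quantity $M\lambda X^\top A'X$ therefore changes by $o(\eta)$ during a half-step. Using \eqref{eq:lyap} and \eqref{eq:small}--\eqref{eq:X}, the increments over a full iteration are
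\begin{align*}
\Delta\Theta&=-\eta M\lambda X^\top A'X+o(\eta^2),\\
\Delta(MX^\top BX)&=-2\eta M\lambda X^\top A'X-4\eta\sigma\xi M\mathbf e^\top BX-\tfrac17\sigma^2M\eta^2+o(\eta^2).
\end{align*}
The first terms cancel in $\Psi=\Theta-\frac12MX^\top BX$, which leaves
\begin{equation}\label{eq:Psi}
\Psi_{k+1}-\Psi_k=\Big(\frac{\sigma^2M}{14}+o(1)\Big)\eta_k^2+2\sigma\eta_k\xi_kM\mathbf e^\top BX_k .
\end{equation}

\emph{Step 3: all indices are good.} Stop the martingales below at the first index that is not good. Suppose that $k_0,\dots,k-1$ are good. We check the conditions at $k$.

The martingale increments in \eqref{eq:Psi} are $O(\eta_j)$. By the Azuma--Hoeffding inequality, their sum up to $k$ is at most $k^{1/2-a}\log k$ in absolute value, except with probability $2e^{-c\log^2k}$. Hence
\begin{equation}\label{eq:Z}
Z_k^{1-2b}=k_0^{1-2a}+\sum_{j=k_0}^{k-1}\omega_jj^{-2a}+O(k^{1/2-a}\log k).
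\end{equation}
For large $k_0$, the $\omega_j$ lie between two positive constants that do not depend on $C_*$. The same is then true of $Z_k/z_k$, and we fix $C_*$ accordingly.

Iterate \eqref{eq:X2} from $\max\{k_0,\lceil k/2\rceil\}$ to $k$, with the deterministic factor $1-c\eta_k\lambda_k$. The initial term is zero or, by \eqref{eq:small}, smaller than any power of $1/k$. The terms $C\eta^2$ contribute $O(d_k^2)$. The weighted martingale increments have deterministic bounds whose squares sum to $O(k^{2\eps}d_k^4)$. Thus $\|X_k\|^2\le Ck^{3\eps/2}d_k^2\le k^{2\eps}d_k^2$, except with probability $2e^{-ck^\eps}$. Iterating \eqref{eq:n} in the same way gives $\|n_k\|\le d_k$.

For $\eta\le1/11$ and $|p|\le1$, the map $x\mapsto x-\eta(x^3-x+p)$ is increasing on $[-2,2]$ and sends this interval into itself. So $|x_k|\le2$.

It remains to check $\gamma_k$. Along the steps, the Hessians of $\Phi$ and $xF$ are $o(1)$. The double well has second derivative at most $11$ in absolute value, and $x$ moves by at most $7\eta_j$ per half-step. So $\|\Delta g_j\|\le78\eta_j$ for $k_0\le j<k$, while $\Delta g_j=0$ for $j<k_0$. As $(1-\beta)\sum_{j\le k}\beta^{k-j}\eta_j\sim\eta_k$, we get $\|\hat G_{k-1}\|\le80\eta_{k-1}$. On the other hand, $\|\Delta\theta_{k-1}\|\ge(\sigma-1)\eta_{k-1}=80\tilde M\eta_{k-1}$. Since $\nu\ge\tilde M$, both branches of the tuning rule return $\gamma_k=\tilde M$.

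The exceptional probabilities are summable in $k$. For large $k_0$, with probability at least $p_0$, all indices are good and \eqref{eq:Z} holds for all $k\ge k_0$.

\emph{Step 4: non-convergence.} On this event, $\log Z_k\to\infty$ with vanishing increments, and \eqref{eq:Z} gives $\inf_{j\ge k}(\log Z_j-\log Z_k)\to0$. Consider the iterations between the first passages of $\log Z_k$ above $2\pi m+\pi/2$ and above $2\pi m+3\pi/2$. As $m\to\infty$, $p(Z_k)$ goes there from $1+o(1)$ to $-1+o(1)$ and never rises by more than $o(1)$.

Suppose that $\nabla\J(\theta_k)\to0$. Its $x$-component gives $p(Z_k)=x_k-x_k^3+o(1)$. So $x_k<-1$ at the start of this stretch and $x_k>1$ at its end. The increments of $x_k$ vanish, so it passes near $-1/2$ and later near $1/2$. Between these two times, $p(Z_k)$ rises from $-3/8+o(1)$ to $3/8+o(1)$, a contradiction. Hence $\limsup\|\nabla\J(\theta_k)\|>0$.

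By Steps 1, 2 and 4 of the proof of Theorem~\ref{thm:main}, convergence of the values would almost surely imply $\nabla\J(\theta_k)\to0$. So the values have no limit either.\qed

\end{document}
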